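# UNLABELED SENSING: THE EXACT TRADE-OFF BETWEEN OVERSAMPLING AND NOISE IN LIST RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the samples of a linear system arrive in an unknown order, bounded noise is amplified, and the remedy is to take more samples. We determine the exponent of this trade-off for list reconstruction. Let the signal have dimension $K$, and allow at most $\rho K$ sampling vectors of norm at most one. Fix $\rho>1$ and $\delta>0$, and let $K$ be large. For every sampling matrix, some observation is consistent with $2^K$ signals whose mutual root-mean-square distances are at least $K^{\rho/(\rho-1)-\delta}$ times the noise level. Conversely, for a suitably structured random matrix, a polynomial-time algorithm turns any observation into a list of polynomial size that approximates every consistent signal within $K^{\rho/(\rho-1)+\delta}$ times the noise level. A constant number of randomly chosen labels replaces the list by a single estimate, with any fixed confidence. For a single estimate without labels, we determine the required oversampling within a factor of two, but give no efficient algorithm.

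***Index Terms*—** Unlabeled sensing, Linear sampling, Bounded noise, List decoding

## 1. INTRODUCTION

Imagine a network of sensors, each reporting one noisy linear measurement of a field, whose reports reach us without the identity of the sender. We may design the measurements as we like. How many do we need for a prescribed accuracy, and can we process them in reasonable time?

This is a design question for *unlabeled sensing*. Without noise, $N\ge 2K$ generic measurements determine every signal in $\mathbb R^K$ [2, 3]. Elhami, Scholefield, Béjar Haro and Vetterli [1] took up the questions of computation, design and bounded noise. Their geometrical reconstruction (GR) algorithm lists the consistent signals in $O(KN^{K+1})$ operations. For $K=2$, they bound the distance between the consistent regions of one particular design. They leave open the noisy problem in higher dimensions and the best number of sampling vectors for a given robustness.

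Work on noise has otherwise concentrated on Gaussian matrices and a fixed signal. The permutation can be recovered at a polynomial signal-to-noise ratio, although the least-squares problem is NP-hard in general [4]. The approximation scheme in [5] takes time exponential in $K$, and the lattice algorithm there assumes noiseless samples. The thresholds for permutation recovery are found in [6] when $K=o(N)$, and the proportional regime is posed there as an open problem. The threshold for estimating the signal is found in [7] when $K=o(\log N/\log\log N)$. These results concern one random ensemble, so they do not say what the best matrix can achieve.

In this paper, we treat the proportional regime $N\le\rho K$, with arbitrary matrices and worst-case signals. As in [1], we let the decoder return several candidates. We show that the best possible noise amplification is then
$$K^{\theta+o(1)},\qquad \theta=\frac{\rho}{\rho-1},\tag{1}$$
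for every fixed $\rho>1$. Below this exponent, no matrix and no list of subexponential size suffice. Above it, a list of polynomial size can be computed in polynomial time. This includes $1<\rho<2$, where even noiseless generic samples do not determine every signal.

The relation $K/N=1-1/\theta$ has the form of the capacity of the shuffling channel [8], but the arguments for that channel do not transfer. A linear measurement cannot carry an index. Moreover, comparing the number of well-separated signals with the number of sample histograms gives only the exponent $1$. Our lower bound instead finds exponentially many signals whose samples are almost integers, and counts histograms only among those.

Our algorithm borrows several ideas from coding theory. The matrix is a concatenated code in the sense of Forney [9], whose short blocks are decoded by enumeration, as in the GR algorithm. We confine all solutions to a subspace of constant dimension, following Guruswami and Wang [10], by means of a real analogue of subspace designs [11]. The union bound over linearly independent candidates goes back to Zyablov and Pinsker; see [12] for a recent use. Over the reals, the signal may be arbitrarily large compared with the noise, so the observations cannot be enumerated. We handle this with a volume estimate from real algebraic geometry.

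## 2. PROBLEM STATEMENT

We observe
$$y=P\Phi x+e,\qquad \|e\|_\infty\le\varepsilon,\tag{2}$$
where $\Phi\in\mathbb R^{N\times K}$ and $\varepsilon>0$ are known. The signal $x$, the permutation matrix $P$ and the noise $e$ are unknown and arbitrary. We call $\Phi$ *admissible* if its rows $\phi_i$ have Euclidean norm at most one. The *consistent set* is
$$\mathcal S(y,\varepsilon)=\{x:\ \|y-P\Phi x\|_\infty\le\varepsilon\text{ for some permutation matrix }P\}.$$
We write $\|\cdot\|$ for the Euclidean and operator norms, and measure errors by $\operatorname{rms}(x)=\|x\|/\sqrt K$. If the order were known, the identity matrix would give an rms error of at most $\varepsilon$.

Throughout, $\rho>1$ and $\delta>0$ are fixed, $\theta$ is given by (1), and $K$ is sufficiently large in terms of the fixed parameters. The constant $C$ may change from line to line and depends only on those parameters. Running times count real arithmetic operations and comparisons, with a symmetric eigendecomposition charged its usual cubic cost.

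**Theorem 1.** *For every admissible $\Phi$ with $N\le\rho K$ rows and every $\varepsilon>0$, there is a $y$ such that $\mathcal S(y,\varepsilon)$ contains $2^K$ signals at mutual rms distance at least $K^{\theta-\delta}\varepsilon$.*

**Theorem 2.** *There is a constant $\ell=\ell(\rho,\delta)$ for which the following holds. The random matrix of Section 3 has $N\le\rho K$ rows. With probability $1-o(1)$, it is admissible and has this property for all $y$ and $\varepsilon>0$ simultaneously: Algorithm 1 runs in time $K^{C}$ and returns at most $N^{2\ell}$ points, and every $x\in\mathcal S(y,\varepsilon)$ is within rms distance $K^{\theta+\delta}\varepsilon$ of one of them.*

The next theorem concerns decoders that return one estimate. To *reveal the label* of a row is to tell the decoder which entry of $y$ that row produced.

**Theorem 3.**

*(a) Fix $\tau\in(0,1)$. There is a constant $m=m(\rho,\delta,\tau)$ such that, with probability $1-o(1)$, the matrix of Theorem 2 also has the following property. Fix any $x,P,e$, and then reveal the labels of $m$ rows drawn independently and uniformly. A polynomial-time decoder has rms error at most $K^{\theta+\delta}\varepsilon$ with probability at least $1-\tau$ over the draws.*

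*(b) Take any admissible matrix with $N\le\rho K$ rows, and any randomized decoder that may adaptively request up to $K/(2\log_2(\rho K))$ labels. On some input, its rms error is at least $K^{\theta-\delta}\varepsilon/2$ with probability at least $1-2^{-K/2}$.*

*(c) Let $\rho>2$. With probability $1-o(1)$, a rescaled Gaussian matrix with $\lfloor\rho K\rfloor$ rows is admissible, and all its consistent sets have rms diameter at most $K^{\rho/(\rho-2)+\delta}\varepsilon$.*

These theorems answer the question about the number of sampling vectors. Suppose that we tolerate an amplification of $K^g$, for a fixed $g>1$. With a list of polynomial size, or with a constant number of random labels, the infimum of the sufficient ratios $N/K$ is exactly $g/(g-1)$. For a single estimate without labels, it lies between $g/(g-1)$ and $2g/(g-1)$. In particular, no design with $N=O(K)$ has amplification $K^{1+o(1)}$.

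## 3. UNLABELED SENSING RECONSTRUCTION

The idea is to split the rows into blocks of constant size, each of which sees only a few linear combinations of $x$. We list the possible values of these combinations for each block separately. We then keep only the approximate span of each list, which turns the combinatorial information into linear constraints on $x$.

Choose a rational number $r$ and a real number $\alpha$ with
$$\frac1\rho<r<1,\qquad \frac1{1-r}<\alpha<\theta+\delta,$$
and put
$$D=\frac{\alpha+1}{\alpha(1-r)-1}.$$
Next, choose integers $k,n$ with $k/n=r$, and with $k$ so large that $\rho r(1-D/k)=1+2\beta$ for some $\beta>0$. Set
$$M=\lfloor\rho K/n\rfloor,\qquad N=Mn,\qquad \Delta=N^\alpha,\qquad \ell=\lceil D\rho/\beta\rceil+1.$$
For large $K$, we have
$$(k-D)M\ge(1+\beta)K,\tag{3}$$
and in particular $N\ge K$.

Draw the following matrices independently for $j=1,\dots,M$:

- $A_j\in\mathbb R^{k\times K}$ has independent $\mathcal N(0,1/K)$ entries.
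- $B_j\in\mathbb R^{n\times k}$ is uniform on the set of matrices with entries in $[-1,1]$ and smallest singular value at least $1/2$. This set has positive volume.

Let $A$ be the stack of the $A_j$, and let
$$\Phi=\begin{bmatrix}B_1A_1\\ \vdots\\ B_MA_M\end{bmatrix}.\tag{4}$$
Lemma 3 below gives $\|A\|\le C_0:=2+\sqrt\rho$ with high probability. Then $\|\Phi\|\le C_1:=\sqrt{nk}\,C_0$, and the admissible matrix of Theorem 2 is $\Phi/C_1$. By rescaling, it suffices to work with (4) and $\varepsilon=1$. This changes all errors by the factor $C_1\varepsilon$.

In the algorithm, $\dagger$ denotes the pseudo-inverse and $\lambda>0$ is the constant of Lemma 3.

---

**Algorithm 1** List reconstruction for the matrix (4) and noise level 1

1. **for** $j=1,\dots,M$ **do**
2. &emsp; Form the set $\mathcal F_j$ of all points $B_j^\dagger v$, where each entry of $v\in\mathbb R^n$ is an entry of $y$ and $\|B_jB_j^\dagger v-v\|\le\sqrt n$.
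3. &emsp; Set $W_j=\{0\}$. While some point of $\mathcal F_j$ is at distance more than $\Delta$ from $W_j$, replace $W_j$ by the span of $W_j$ and a farthest such point.
4. **end for**
5. Form the quadratic form $Q(x)=\sum_j\operatorname{dist}(A_jx,W_j)^2$.
6. Let $H$ be the span of the eigenvectors of $Q$ with eigenvalue at most $\lambda^2$, and let $d=\dim H$.
7. For every choice of $d$ rows of $\Phi$ that are linearly independent on $H$, and every assignment of entries of $y$ to these rows, solve the resulting $d$ equations in $H$.
8. **return** all these solutions (the single point $0$ if $d=0$).

---

Step 7 is the first stage of the GR algorithm of [1], run in dimension $d$ instead of $K$. The permutation is never reconstructed, and the list may contain superfluous points.

### 3.1. Complexity Analysis

Each block examines $N^n$ vectors $v$, and Step 3 makes at most $k+1$ passes over them. Steps 5 and 6 cost $O(K^3)$. We show in Section 4.2 that $d<\ell$ for every $y$. Hence the list has at most $N^{2\ell}$ points, and the total cost is
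$$O\big(N^{n+1}+K^3+N^{2\ell+1}\big).$$
The exponents depend only on $\rho$ and $\delta$. They are large, and we make no claim of practicality.

## 4. RECONSTRUCTION ROBUSTNESS

We first show that every design has widely separated solutions. We then show that the design (4) matches this limit, and finally we turn to single estimates.

We use three standard facts [13].

- Any subset of the ball of radius $t$ in a $p$-dimensional normed space has an $\eta$-net of at most $(1+2t/\eta)^p$ of its own points. The same bound holds for the size of any $\eta$-separated subset of that ball.
- A standard Gaussian vector $g\in\mathbb R^p$ satisfies $\Pr(\|g\|\le t\sqrt p)\le(2t)^p$.
- A standard Gaussian $p\times q$ matrix has norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$.

### 4.1. Non-uniqueness

*Proof of Theorem 1.* If $\Phi$ has a nonzero kernel, take $y=0$. We may therefore assume that $\Phi$ is injective, so that $N\ge K$.

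Choose $\gamma\in(0,1)$ so small that $R=(1-\gamma)/\rho$ satisfies
$$R>\gamma,\qquad 1+a:=\frac{1-\gamma}{1-R}>\theta-\frac\delta2 .$$
Then $a>0$. Fix an integer $L$ with $L^\gamma\ge768$. Let $T=L^J$ be the largest power of $L$ not exceeding $N$, and put $\eta=T^{-a}$. For large $K$, we have $J\ge1$ and $\eta\le1/8$.

The squared singular values of $\Phi$ sum to at most $\rho K$, so at most $\gamma K$ of them exceed $\rho/\gamma$. Hence there is a subspace $E$ of dimension at least $(1-\gamma)K\ge RN$ with
$$\|\Phi x\|\le\sqrt{\rho/\gamma}\,\|x\|\qquad(x\in E).\tag{5}$$
Let $V=\Phi E$.

*Step 1: many integer vectors lie near a translate of $V$.* This is the pigeonhole argument of Dirichlet and Siegel. Give $\mathbb R^N/V$ the quotient of the norm $\|\cdot\|_\infty$. Its dimension is at most $(1-R)N$, so its ball of radius $T$ can be covered by
$$(3T/\eta)^{(1-R)N}\le3^NT^{(1-\gamma)N}$$
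balls of radius $\eta$. The $T^N$ points of $\{0,\dots,T-1\}^N$ all map into the ball of radius $T$. Therefore some subset $U$ of these points satisfies
$$|U|\ge3^{-N}T^{\gamma N},$$
and every difference of two points of $U$ is within $\ell_\infty$ distance $2\eta$ of $V$.

*Step 2: at some scale, they are well separated.* Subdivide $[0,T)^N$ into $L^N$ equal half-open cubes, and repeat until the cubes have side one. This gives a tree of depth $J$ in which each leaf contains one integer point. Some cube of the tree must have at least
$$|U|^{1/J}\ge(L^\gamma/3)^N$$
children that meet $U$. Let its side be $Ls$, where $s\in\{1,L,\dots,T/L\}$, and pick one point of $U$ in each of these children.

Distinct picked points have distinct vectors $\lfloor u/s\rfloor$. If $\|u-u'\|_1\le sN$, these vectors differ by at most $2N$ in $\ell_1$ norm. There are at most $2^N\binom{3N}{N}\le16^N$ integer vectors of $\ell_1$ norm at most $2N$. A greedy selection thus gives a set $U'$ of at least $(L^\gamma/48)^N$ picked points with
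$$\|u-u'\|\ge\|u-u'\|_1/\sqrt N>s\sqrt N\qquad(u\ne u').\tag{6}$$

*Step 3: their samples have few histograms.* Fix $u_0\in U'$. For each $u\in U'$, write
$$u-u_0=\Phi x_u+e_u,\qquad x_u\in E,\quad\|e_u\|_\infty\le2\eta .$$
The entries of $u-u_0$ are integers of modulus less than $Ls$. So the entries of all the vectors $\Phi x_u$ lie in one union of fewer than $2Ls$ intervals of length $4\eta$.

Cut each interval into $T/(Ls)$ equal bins. This gives fewer than $2T\le2N$ bins, each of length
$$w=4\eta Ls/T.$$
There are at most $\binom{3N}{N}\le8^N$ histograms of $N$ numbers on these bins. Hence at least $(L^\gamma/384)^N\ge2^K$ of the vectors $\Phi x_u$ share a histogram. Let $y$ list the midpoints of the bins, with the multiplicities of that histogram. All the corresponding signals $x_u$ belong to $\mathcal S(y,w)$.

By (6), any two of them satisfy
$$\|\Phi(x_u-x_{u'})\|\ge(s-4\eta)\sqrt N\ge s\sqrt K/2.$$
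Using (5), we obtain
$$\frac{\operatorname{rms}(x_u-x_{u'})}{w}\ \ge\ \sqrt{\frac\gamma\rho}\ \frac{T^{1+a}}{8L}.$$
The scale $s$ has cancelled. Since $T>K/L$, the right-hand side exceeds $K^{\theta-\delta}$ for large $K$. Multiplying $y$ and the signals by $\varepsilon/w$ completes the proof. □

### 4.2. Noise

The main task is to show that no observation can make many of the spaces $W_j$ large. We will see that such an observation forces the matrices $B_j$ to lie near a set of high codimension. The next lemma bounds the volume of such a neighborhood. Its proof is Vitushkin's cube-counting method [14], and we include it because the dependence on the dimension matters.

**Lemma 1.** *Let $X\subset\mathbb R^p$ be the projection, onto the first $p$ coordinates, of the common zero set of polynomials of degree at most two on $\mathbb R^q$. Suppose that $\dim X\le s$ for an integer $0\le s<p$. For $0<\eta\le1$, the points of $[-1,1]^p$ within $\ell_\infty$ distance $\eta$ of a point of $X$ have volume at most $252^q\eta^{p-s}$.*

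*Proof.* Take an axis-parallel grid of mesh $\eta$. A *flat* of codimension $i$ is obtained by fixing $i$ coordinates at grid values. The projection of the semialgebraic set $X$ onto any $s+1$ coordinates has measure zero. After a generic shift of the grid, $X$ therefore misses every flat of codimension greater than $s$.

Consider a closed grid cube that meets $X\cap[-2,2]^p$. Among its faces that meet $X$, including the cube itself, let $F$ have the smallest dimension. Then $F$ spans a flat of codimension at most $s$, and $X$ misses the relative boundary of $F$. Thus some connected component of the intersection of $X$ with that flat lies in the relative interior of $F$.

By Milnor's theorem [15], the common zero set of any number of polynomials of degree at most two on $\mathbb R^q$ has at most $3^q$ connected components. The intersection of $X$ with a flat is a projection of such a set, so it obeys the same bound. At most $2^p(7/\eta)^s$ flats of codimension at most $s$ meet $[-3,3]^p$, and each face belongs to at most $2^p$ cubes.

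Hence at most $4^p3^q(7/\eta)^s$ cubes meet $X\cap[-2,2]^p$. The $\eta$-neighborhood of each has volume $(3\eta)^p$, and the claim follows. □

**Lemma 2.** *With probability at least $1-(C/N)^N$ over $B_1,\dots,B_M$, the spaces computed by Algorithm 1 satisfy*
$$\sum_j\dim W_j<DM\qquad\text{for every }y\in\mathbb R^N.$$

*Proof.* Suppose that some $y$ gives dimensions $d_j=\dim W_j$ with sum $b\ge DM$. Let the columns of $Z_j\in\mathbb R^{k\times d_j}$ be the points selected in Step 3, in order. Let the columns of $Y_j\in\mathbb R^{n\times d_j}$ be the vectors $v$ that generated them. Then $\|B_jZ_j-Y_j\|\le\sqrt{nk}$.

Gram–Schmidt orthogonalization gives
$$Z_j=O\,\operatorname{diag}(t_1,\dots,t_{d_j})\,U,$$
where $O$ has orthonormal columns, every $t_i$ exceeds $\Delta$, and $U$ is upper triangular with unit diagonal. Because a farthest point is always selected, all entries of $U$ have modulus at most one. Back substitution gives $\|U^{-1}\|\le2^k$, so $\|Z_j^\dagger\|\le2^k/\Delta$. The matrix
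$$B_j'=B_j+(Y_j-B_jZ_j)Z_j^\dagger$$
therefore satisfies
$$B_j'Z_j=Y_j,\qquad\|B_j'-B_j\|\le\eta:=2^k\sqrt{nk}/\Delta.\tag{7}$$
For $d_j=0$, we take $B_j'=B_j$.

Let the *pattern* $\sigma$ record the numbers $d_j$ and, for each entry of each $Y_j$, the index of the entry of $y$ placed there. Given $\sigma$, the matrix $Y_j=Y_j^\sigma(y)$ is a linear function of $y$. Define $X_\sigma\subset\mathbb R^{kN}$ as the set of tuples $(B_1',\dots,B_M')$ for which there exist $y\in\mathbb R^N$ and matrices $Z_j,T_j$ with
$$B_j'Z_j=Y_j^\sigma(y),\qquad T_jZ_j=I_{d_j}\qquad(j=1,\dots,M).$$
This set does not depend on the random matrices. It is defined by equations of degree two in at most $(3k+1)N$ variables. By (7), the tuple $(B_1,\dots,B_M)$ is within $\ell_\infty$ distance $\eta$ of a point of $X_\sigma$.

The vector $y$ and the matrices $Z_j$ have $N+kb$ parameters in total. Once they are fixed, with each $Z_j$ of full column rank, the tuple $(B_j')$ ranges over an affine space of dimension $kN-nb$. Hence $X_\sigma$ has codimension at least $(n-k)b-N$. This is positive because $(1-r)D>1$.

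The density of $(B_1,\dots,B_M)$ is at most $C^N$, and $b\le kM$. By Lemma 1, the probability of lying this close to $X_\sigma$ is at most
$$C^NN^{-\alpha((n-k)b-N)}.$$
There are at most $(k+1)^MN^{nb}$ patterns with a given $b$. Their total contribution is at most
$$C^NN^{\alpha N-(\alpha(1-r)-1)nb}\le C^NN^{-N},$$
by $nb\ge DN$ and the definition of $D$. Summing over $b$ proves the lemma. □

The important point is that $D$ does not depend on $k$. On average, a block therefore supplies at least $k-D$ linear constraints, and by (3) there are more constraints than unknowns. The observation may still choose these constraints adversarially. The next lemma shows that they leave only a bounded number of directions free.

**Lemma 3.** *There is a constant $\lambda\in(0,1)$ such that the following hold with probability $1-o(1)$.*

*(i) $\|A\|\le C_0$.*

*(ii) If $\mathcal J\subset\{1,\dots,M\}$ omits at most $DM/k$ indices, then $\sum_{j\in\mathcal J}\|A_jv\|^2\ge\lambda^2\|v\|^2$ for all $v$.*

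*(iii) For all subspaces $W_j\subset\mathbb R^k$ with $\sum_j\dim W_j\le DM$, the form $\sum_j\operatorname{dist}(A_jx,W_j)^2$ has fewer than $\ell$ eigenvalues that are at most $\lambda^2$.*

*Proof.* Part (i) is the Gaussian norm bound, since $kM\le\rho K$. In the rest of the proof, $C$ does not depend on $\lambda$, and $\lambda$ is sufficiently small.

Suppose that (i) holds and (iii) fails. Let the columns of $O_j$ be an orthonormal basis of $W_j$, and put $\Pi_j=I-O_jO_j^T$. Some $K\times\ell$ matrix $X$ with orthonormal columns satisfies
$$\sum_j\|\Pi_jA_jX\|_F^2\le\ell\lambda^2.$$
Replace $X$ and each $O_j$ by nearest points in operator-norm $\lambda$-nets of the matrices with orthonormal columns. Each projection moves by at most $2\lambda$. The resulting $X'$ and $\Pi_j'$ therefore satisfy
$$\Big(\sum_j\|\Pi_j'A_jX'\|_F^2\Big)^{1/2}\le(1+3C_0)\lambda\sqrt\ell.\tag{8}$$

For fixed net points, the left-hand side is distributed as $\|g\|/\sqrt K$. Here $g$ is standard Gaussian, of dimension at least $\ell(k-D)M\ge\ell(1+\beta)K$. Thus (8) has probability at most $(C\lambda)^{\ell(1+\beta)K}$.

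The number of choices of dimensions and net points is at most
$$(k+1)^M(3/\lambda)^{\ell K+kDM},$$
and $kDM\le D\rho K$. The union bound is consequently at most
$$C^K\lambda^{(\ell\beta-D\rho)K}\le(C\lambda^\beta)^K.$$

Now suppose that (i) holds and (ii) fails. Some point $v'$ of a $\lambda$-net of the unit sphere then satisfies
$$\sum_{j\in\mathcal J}\|A_jv'\|^2\le(1+C_0)^2\lambda^2.$$
This sum involves at least $(k-D)M\ge(1+\beta)K$ independent Gaussian coordinates. The union bound over $\mathcal J$ and $v'$ is at most
$$2^M(3/\lambda)^K(C\lambda)^{(1+\beta)K}\le(C\lambda^\beta)^K.$$
Choosing $\lambda$ with $C\lambda^\beta\le1/2$ finishes the proof. □

*Proof of Theorem 2.* Assume the conclusions of Lemmas 2 and 3. Together they give $d=\dim H<\ell$ for every $y$. The bounds on the list size and the running time follow as in Section 3.1.

Put $\mu=D/(kn)$. Deleting at most $\mu N$ rows of $\Phi$ affects at most $DM/k$ blocks. By Lemma 3(ii) and the singular value bound on $B_j$, the submatrix $\Phi_\Omega$ formed by any set $\Omega$ of at least $(1-\mu)N$ rows satisfies
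$$\|\Phi_\Omega v\|\ge\tfrac\lambda2\|v\|\qquad(v\in\mathbb R^K).\tag{9}$$

Let $x\in\mathcal S(y,1)$, and let $\pi$ be a permutation with $|\langle\phi_i,x\rangle-y_{\pi(i)}|\le1$ for all $i$. The samples of block $j$ form a vector $v=B_jA_jx+e_j$ with $\|e_j\|\le\sqrt n$. This vector passes the test in Step 2, and $\|B_j^\dagger v-A_jx\|\le2\sqrt n$. Therefore
$$\operatorname{dist}(A_jx,W_j)\le\Delta+2\sqrt n$$
for every $j$, which gives $Q(x)\le CK\Delta^2$.

Let $h$ be the orthogonal projection of $x$ onto $H$. The definition of $H$ gives $\lambda^2\|x-h\|^2\le Q(x)$. Hence
$$\operatorname{rms}(x-h)\le C\Delta,\qquad\frac1N\sum_i\langle\phi_i,x-h\rangle^2\le C\Delta^2.\tag{10}$$

If $d=0$, then $h=0$ is in the list. Otherwise, Markov's inequality gives a set $\Omega$ of at least $(1-\mu)N$ rows on which $|\langle\phi_i,x-h\rangle|\le C\Delta$. By (9), the restrictions of these rows to $H$ have rank $d$. Choose $d$ of them whose determinant on $H$ has the largest modulus. By Cramer's rule, every row in $\Omega$ is, on $H$, a combination of the chosen rows with coefficients of modulus at most one.

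Let $\hat h$ be the list point obtained from the chosen rows and their own samples $y_{\pi(i)}$. We have $|\langle\phi_i,\hat h-h\rangle|\le1+C\Delta$ on the chosen rows, and hence $|\langle\phi_i,\hat h-h\rangle|\le\ell(1+C\Delta)$ on all of $\Omega$. Now (9) gives $\operatorname{rms}(\hat h-h)\le C\Delta$.

In both cases, $x$ is within rms distance $C\Delta\le CK^\alpha$ of the list. Since $\alpha<\theta+\delta$, the constants are absorbed for large $K$. □

### 4.3. Uniqueness

Only the fewer than $\ell$ coordinates of $x$ along $H$ remain ambiguous, so a few labels should settle them.

*Proof of Theorem 3(a).* We keep the preceding notation, and now allow constants to depend on $\tau$. If $d=0$, output $0$. Otherwise, let $f_i$ be $\sqrt K$ times the projection of $\phi_i$ onto $H$. The average of $\|f_i\|^2$ over the rows is at most $\ell C_1^2$.

Put $c=\lambda/(4\sqrt\rho)$. For every unit vector $v\in H$, more than $\mu N$ rows satisfy $|\langle f_i,v\rangle|\ge c$. If not, the remaining rows would violate (9), because they contribute at most $Nc^2/K\le\lambda^2/16$ to $\|\Phi v\|^2$.

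Go through the drawn rows, and keep a row if its vector $f_i$ is at distance at least $c$ from the span of those already kept. Until $d$ rows have been kept, each draw is kept with conditional probability at least $\mu$. The expected number of draws needed is thus at most $\ell/\mu$. With $m=\lceil3\ell/(\mu\tau)\rceil$, we keep $d$ rows with probability at least $1-\tau/3$. Their determinant then has modulus at least $c^d$.

By Markov's inequality and (10), except with probability $2\tau/3$, the drawn rows also satisfy
$$\sum\|f_i\|^2\le C,\qquad\sum\langle\phi_i,x-h\rangle^2\le C\Delta^2.$$
On these events, the matrix of the kept vectors has bounded norm and a determinant bounded away from zero, so its inverse has norm at most $C$. The decoder solves $\langle\phi_i,\hat h\rangle=y_{\pi(i)}$ in $H$ for the kept rows. This gives $\operatorname{rms}(\hat h-h)\le C\Delta$, and (10) completes the proof. □

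*Proof of Theorem 3(b).* Take the observation and the $2^K$ signals of Theorem 1, and fix a valid permutation for each signal. Once the decoder's randomness is fixed, there are at most $2^{K/2}$ sequences of answers to its requests, and hence at most $2^{K/2}$ outputs. Each output is at rms distance less than $K^{\theta-\delta}\varepsilon/2$ from at most one of the signals. Averaging over the signals and the randomness proves the claim. □

For part (c), we use a determinant computation over the cycles of a permutation, as in [6]. Here the estimate must be uniform over all pairs of signals.

*Proof of Theorem 3(c).* Let $G$ be a standard Gaussian $N\times K$ matrix with $N=\lfloor\rho K\rfloor$. With probability $1-o(1)$ we have $\|G\|\le3\sqrt N$, and then $\Phi=G/(3\sqrt N)$ is admissible.

Fix $\kappa$ strictly between $\rho/(\rho-2)$ and $\rho/(\rho-2)+\delta$, and put $\eta=N^{-\kappa}$. For some constant $c>0$,
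$$\xi:=N^N\eta^{N-2K}\le N^{-cN}.$$
We show that, with probability $1-o(1)$,
$$\|Gx-PGx'\|\ge\tfrac12\eta\sqrt N\,\|x-x'\|\qquad\text{for all }x,x',P.\tag{11}$$
For two signals in the same consistent set, some $P$ makes the left-hand side at most $6N\varepsilon$. So (11) bounds their rms distance by $12\sqrt\rho\,N^\kappa\varepsilon$, which is enough.

Write $x=u+h$ and $x'=u-h$, and scale so that $\|h\|=1$. The vector in (11) is
$$z=(I-P)Gu+(I+P)Gh.$$
For $h$, take an $\eta$-net of the unit sphere. For $u$, take a maximal $\eta$-separated subset of $\{\|u\|\ge\eta\}$, which is a $2\eta$-net of $\mathbb R^K$. If $\|G\|\le3\sqrt N$ and (11) fails, then $\|z\|\le19\eta\sqrt N$ for some $P$ and some pair of net points.

There are at most $2^NN^{N-\nu}$ permutations with $\nu$ cycles. Indeed, a permutation is determined by one representative of each cycle together with the images of all the other points. We distinguish two cases.

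*Many cycles: $\nu\ge N-K$.* Let $\Pi$ project onto the $\nu$-dimensional space of vectors fixed by $P$. Then $\Pi z=2\Pi Gh$, which does not involve $u$. The event $\|2\Pi Gh\|\le19\eta\sqrt N$ has probability at most $C^N\eta^\nu$. The union bound over $h$ and $P$ is at most $C^NN^K\eta^{N-2K}\le C^N\xi$.

*Few cycles: $\nu<N-K$.* Put $s=\|u\|$. We have
$$(I-P)(I+P)^T+(I+P)(I-P)^T=0,$$
so the centered Gaussian vector $z$ has covariance $FF^T$, where $F=s(I-P)+(I+P)$. Hence
$$\Pr\big(\|z\|\le19\eta\sqrt N\big)\le\frac{(C\eta)^N}{\det F}.$$
A cycle of length $l$ contributes the following factor to $\det F$:
$$(s+1)^l-(s-1)^l=2\sum_{i\text{ odd}}\binom li s^{l-i}.$$
This factor is always at least $s^{l-1}$. It is also at least $1$ when $l$ is odd, and at least $s$ when $l$ is even.

Group the net points into shells $t\le s<2t$, with $t=\eta,2\eta,4\eta,\dots$. Each shell contains at most $C^Nt^K\eta^{-2K}$ pairs $(u,h)$.

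For $t\ge1$, we have $\det F\ge t^{N-\nu}\ge t^{K+1}$. The shell then contributes at most $C^N\xi/t$, and these bounds are summable.

For $t<1$, let $b\le\min(\nu,N/2)$ be the number of even cycles, so that $\det F\ge t^b$. The permutations with a given $b$ contribute at most
$$C^NN^{N-b}\eta^{N-2K}t^{K-b}.$$
If $b\le K$, this is at most $C^N\xi$. If $b>K$, then $t\ge\eta$ and $N\eta\le1$ bound it by
$$C^N(N\eta)^{N-b}\eta^{-K}\le C^N(N\eta)^{N/2}\eta^{-K}=C^N\sqrt\xi.$$
There are $O(\log N)$ such shells and at most $N$ values of $b$. The total probability is therefore $o(1)$. □

## 5. CONCLUSION

For every fixed oversampling ratio $\rho>1$, the best worst-case noise amplification in unlabeled sensing has exponent $\rho/(\rho-1)$, provided that the decoder may return a list of polynomial size or see a constant number of random labels. The lower bound holds for all admissible matrices and all decoders. A structured random matrix attains the exponent, up to any fixed $\delta>0$, in polynomial time.

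We have not determined the exponent for a single estimate without labels. For $\rho>2$ it lies between $\rho/(\rho-1)$ and $\rho/(\rho-2)$, and our upper bound comes with no efficient decoder. Closing this gap, reducing the list to constant size and finding explicit matrices remain open.
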